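\documentclass[final,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{Unconstrained Traveling Tournament Problem has no PTAS in the Euclidean plane unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the unconstrained Traveling Tournament Problem (with repeaters allowed) has no polynomial-time approximation scheme for teams in the Euclidean plane, even when an optimal traveling salesman tour is given.
\end{abstract}

\begin{keyword}
Traveling Tournament Problem \sep Hardness of approximation \sep Euclidean Traveling Salesman Problem \sep Locally decodable codes
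\MSC 90C27 \sep 68Q17
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Traveling Tournament Problem (TTP) of Easton, Nemhauser and Trick~\cite{ttp} combines two tasks. Each team needs a short itinerary, and the itineraries must fit together into a tournament. In the unconstrained version, UTTP, the first task is the Traveling Salesman Problem (TSP). The difficulty of the second task has been of interest from the start: the circular benchmark instances of \cite{ttp} were designed to have a trivial TSP. See \cite{survey} for a recent survey.

Bhattacharyya~\cite{uttpnp} proved that UTTP is NP-hard, and Imahori, Matsui and Miyashiro~\cite{uttp275} gave a $2.75$-approximation algorithm. Bendayan, Cheriyan and Cheung~\cite{bcc} then showed that UTTP is APX-complete. Both hardness proofs embed a hard TSP instance, so they do not exclude a PTAS (polynomial-time approximation scheme) for UTTP in settings where the TSP has one. The main such setting is the Euclidean plane \cite{arora,mitchell}. Zhao and Xiao~\cite{zx} proved APX-hardness when trips have length at most a fixed $k\ge3$, and they note that the existence of a Euclidean PTAS is unknown for that version too.

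In this paper we show that there is a constant $\varepsilon_0>0$ such that UTTP in the Euclidean plane cannot be approximated within $1+\varepsilon_0$ in polynomial or quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ (Theorem~\ref{thm:main}). This remains true when an optimal TSP tour is supplied with the input. Thus fitting the itineraries together is a source of inapproximability in its own right. Our reduction takes subexponential time, so we do not obtain the result from $\mathrm{P}\neq\mathrm{NP}$ alone.

The reduction rests on parity. We put almost all teams at three distant points. On each day, each point holds an even number of teams, and we deduce that in a cheap schedule almost all teams travel in pairs. Along one side of the triangle we place a row of gadgets with many optimal routes. Some of its cities have a single team and so can receive only one visitor per day. The pairs must then use only half of the days, and the choice of days is a binary sequence. Each gadget tests one clause against the shifts of this sequence. Finally, a locally decodable code allows almost every shift of a single sequence to encode the same truth assignment.

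Several ingredients are borrowed. Placing most teams at a common city and scheduling them in groups follows \cite{uttpnp,bcc}. Two-state ladders that collect vertices are in the spirit of Papadimitriou's reduction for the Euclidean TSP~\cite{pap}. Lemma~\ref{lemma:detach} is a case of the detachment method of Baranyai~\cite{baranyai} and Hilton~\cite{hilton}. The code in Section~\ref{sec:main} is a matching vector code of Efremenko~\cite{efremenko}, who built on Yekhanin~\cite{yekhanin}; its vectors come from the work of Barrington, Beigel and Rudich~\cite{bbr} and Grolmusz~\cite{grolmusz}.

\subsection{The Traveling Tournament Problem}

Let $n$ be even. A \textit{schedule} for $n$ teams has days $0,\ldots,2n-3$. Every team plays one game on each day, and any two teams meet once at each of their home cities. Teams are at home before the first day and after the last day, and they travel directly between the cities of consecutive games. The \textit{cost} of a schedule is the total distance travelled. \textit{Euclidean UTTP} is the following problem.

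\textbf{Input:} A list of $n$ teams, each with a home city in $\Z^2$. Distances are Euclidean.

\textbf{Output:} A schedule of minimum cost. This cost is denoted by $\opt$.

As in \cite{uttp275}, road trips and home stands may have any length, and two teams may meet on consecutive days. We do not treat the optional \textit{no-repeaters} constraint, which forbids the latter. As in \cite{bcc}, several teams may share a city; this is not essential (see the end of Section~\ref{sec:main}). We call the distinct home cities \textit{sites}, and write $n_s$ for the number of teams whose home is the site $s$.

\subsection{Complexity assumption and known results}

SUBEXP is the class of languages that, for every $\gamma>0$, can be decided in time $2^{O(m^\gamma)}$ on inputs of length $m$. The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ follows from the Exponential Time Hypothesis. We use three known results.

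\begin{prop}[PCP theorem \cite{as,almss}]\label{prop:pcp}
There is $\delta_0>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a $\delta_0$ fraction of the clauses.
\end{prop}

\begin{prop}[Itai, Papadimitriou and Szwarcfiter \cite{ips}]\label{prop:grid}
Consider a rectangular grid graph whose numbers of rows and columns are odd and at least $5$. Any two distinct vertices in the colour class of the corners are the ends of a Hamiltonian path.
\end{prop}

\begin{prop}[Petersen \cite{petersen}]\label{prop:pet}
The edges of a $2r$-regular multigraph, with loops allowed, can be partitioned into $r$ spanning $2$-regular subgraphs.
\end{prop}

\section{Construction of a Euclidean UTTP instance from a cyclic formula}
\label{construction}

From now on $k=126$.

\begin{definition}
Let $P$ be odd, and represent $\Z_P$ by $\{1,\ldots,P\}$. A \textit{literal} is a pair $(d,e)\in\Z_P\times\{0,1\}$. It is true under an assignment $z:\Z_P\to\{0,1\}$ if $z(d)\ne e$. A \textit{cyclic formula} $\Psi$ is a list of $K$ clauses, each a disjunction of $k$ literals. An assignment $z$ is \textit{$N$-robust} if, for all but at most $P/N$ values $t\in\Z_P$, both $d\mapsto z(t+d)$ and $d\mapsto1-z(t+d)$ satisfy $\Psi$.
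\end{definition}

Fix a cyclic formula $\Psi$ and an integer $N$ with $K\ge N\ge N_0$, where $N_0$ is a sufficiently large absolute constant. In this section, all constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. In particular, they do not depend on $N$ or $P$.

\subsection{The gadget of a clause}

\paragraph{The graph}
The gadget graph is a left-to-right sequence of single vertices, called \textit{joints}, and ladders, called \textit{switches}. It also has some further vertices, called \textit{floaters}. Consecutive joints are adjacent, and each switch lies between two joints.

A switch $\langle Y_1,\ldots,Y_q\rangle$, where the $Y_i$ are floaters, has $4q+2$ rungs. Rung $j$ is a path $u_jm_jv_j$. The vertices $u_1,v_1$ are adjacent to the joint on the left, and $u_{4q+2},v_{4q+2}$ to the joint on the right. We add all edges $u_ju_{j+1}$ and $v_jv_{j+1}$. Then we replace each edge $u_{4i-1}u_{4i}$ by the path $u_{4i-1}Y_iu_{4i}$, which we call a \textit{slot} of $Y_i$.

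Let $\nu=29\cdot39$ and $M=4\nu P$. Write $[\ell]$ for a joint with \textit{label} $\ell$, and $J$ for a joint without a label. The gadget of a clause with literals $(d_1,e_1),\ldots,(d_k,e_k)$ is
\begin{gather*}
J\ J\ \langle V,Q_k,Q_k',\ldots,Q_1,Q_1'\rangle^+\ [P]\,[P]\,[M-2P]\,[1]\\
\Sigma_1\cdots\Sigma_k\ [M-P-1]\ \langle V\rangle^+\ [M],
\end{gather*}
where, with $r_i=2d_i+e_iP$, the block $\Sigma_i$ is
\begin{gather*}
[d_i]\,[d_i]\,[(e_i+1)P]\ \langle Z,F_i\rangle^-\,[M]\,\langle F_i\rangle^-\,[M]\\
\langle Q_i',Q_i\rangle^+\,[M]\,\langle F_i\rangle^-\ [M-r_i-2P].
\end{gather*}
The signs are used only in the drawing below. The floaters $V$ and $F_i$ have label $P$, the floater $Q_i$ has label $1$, and $Q_i'$ has label $M-1$. The floater $Z$ and all rung vertices have label $M$.

\begin{lemma}\label{lemma:ham}
The Hamiltonian paths from the first joint to the last correspond to the ways of setting each switch on or off so that every floater has a slot in exactly one switch that is on. The path visits the joints and switches from left to right, and it collects each floater in that slot.
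\end{lemma}

\begin{proof}
Each $m_j$ has degree two, so every rung is used, and each $u_j$ and $v_j$ needs one more edge. There are two possibilities for the vertices $v_j$ of a switch.

In the first, $v_1$ and $v_{4q+2}$ go to the joints, and $v_jv_{j+1}$ is used for even $j$. An edge from $u_1$ or $u_{4q+2}$ to a joint would close a cycle, and so would $u_ju_{j+1}$ for even $j$. Each $u_j$ has only one edge left, so all slots are used. This is the state \textit{on}.

In the second, $v_jv_{j+1}$ is used for odd $j$. For $j\equiv1\pmod 4$ the edge $u_ju_{j+1}$ would close a cycle, so $u_j$ goes left and $u_{j+1}$ goes right. No slot edge can then be used. This is the state \textit{off}.

Both states give a path through the whole switch from one of its joints to the other. The lemma follows.
\end{proof}

\paragraph{The drawing}
We represent the vertices by rectangles. The joints and rungs occupy consecutive vertical strips of width $3$. In the strip starting at $x$, a joint is $[x,x+3]\times[-2,2]$, and a rung of a switch with sign $+$ is given by
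\begin{gather*}
u_j=[x,x+3]\times[1,2],\qquad v_j=[x,x+3]\times[-2,-1],\\
m_j=[x+1,x+2]\times[-1,1].
\end{gather*}
Give $Q_i',Q_i,V$ the \textit{levels} $2i-1,2i,2k+1$, and give $F_i,Z$ the levels $1,2$. At a slot $u_jYu_{j+1}$ where $Y$ has level $l$, remove the right third of $u_j$, and extend $u_j$ and $u_{j+1}$ up to height $2l+1$. The floater $Y$ is a bar between the heights $2l+1$ and $2l+2$, reaching from the left side of its first slot to the right side of its last slot. Switches with sign $-$, and their floaters, are reflected in the horizontal axis.

No slot lies within the horizontal span of another floater on the same side whose level is equal or smaller. Hence two rectangles share a boundary segment if their vertices are adjacent, and otherwise they are at distance at least $1$.

Scale the drawing by $10$, and let the sites be the integer points in the interiors of the rectangles. A joint has $\nu$ sites. Put $2P$ teams at each site of the two joints $J$, so that each of these joints has $M/2$ teams. In every other rectangle, choose one \textit{marked} site and give it as many teams as the label; put $M$ teams at each remaining site. The number of teams in a gadget is a multiple of $M$. The positions of the sites do not depend on the clause or on $P$.

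\paragraph{Routes}
A \textit{route} $\rho$ is an ordering of the sites of a gadget in which each rectangle is consecutive and the rectangles follow a Hamiltonian path as in Lemma~\ref{lemma:ham}. There are $O(1)$ routes. The \textit{offset} $o_\rho(s)$ is the number of teams at the sites that precede $s$ in $\rho$. A visitor that starts $\rho$ on day $t$ reaches $s$ on day $t+o_\rho(s)$ and stays for $n_s$ days.

For a given route, let $\beta=1$ if the first switch is on, and $\beta=0$ otherwise. Let $c_i=1$ if $F_i$ is collected in one of its first two slots, and $c_i=0$ otherwise.

\begin{lemma}\label{lemma:offset}
The pairs $(\beta,c)$ arising from routes are exactly those with $c\ne0$. Modulo $M$, the marked sites have the following offsets.
\begin{enumerate}
\item[(a)] For a joint with label other than $M$: $\kappa+\beta P$, where $\kappa$ does not depend on the route.
\item[(b)] For $V$: $(\beta-1)P$.
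\item[(c)] For $Q_i$: $P$ if $\beta=1$, and $r_i+(1+c_i)P$ if $\beta=0$. For $Q_i'$: one more than for $Q_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Exactly one switch $\langle Z,F_i\rangle$ is on, and it forces $c_i=1$. There is no other restriction on $(\beta,c)$. For the offsets we add labels modulo $M$. The floaters $Q_i,Q_i'$ are collected together and contribute $0$. The joints of $\Sigma_i$ together with $F_i$ contribute $0$. So each $\Sigma_i$ starts at offset $1+\beta P$, which gives (a) and (b). If $\beta=1$, then $Q_i$ has offset $P$ and is followed by $Q_i'$. If $\beta=0$, then $Q_i'$ has offset $1+r_i+P+c_iP$ and is followed by $Q_i$.
\end{proof}

\subsection{The instance and its short tours}

Place the $K$ gadgets side by side, with the last joint of each touching the first joint of the next. We call their union the \textit{tube} $T$. Let $G$ be its number of teams.

For each boundary segment shared by two rectangles, take the two sites that face each other across it, five units from its lower or left end. Call them \textit{ports}. Choose a port in the same way at each end of the tube. All ports have odd coordinates, so Proposition~\ref{prop:grid} joins any two ports of a rectangle by a path of unit steps through all its sites. Hence each Hamiltonian path of a gadget is followed by a \textit{tight} route. This is a route from port to port whose steps have length $1$ within rectangles and $2$ between them.

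Translate the tube so that its end ports are $(0,0)$ and $(W,0)$. Its sites then lie in $[0,W]\times[-H,H]$, where $W=\Theta(K)$ and $H=O(1)$. Add three sites
\[
A=(-2W,0),\qquad B=(NW,0),\qquad C=(-2W,NW).
\]
Let $b=N^3G^2$. Put $Nb$ teams at $A$, and $b$ teams at each of $B$ and $C$. This completes the instance. Its three \textit{regions} $A\cup T$, $B$ and $C$ have $a=Nb+G$, $b$ and $b$ teams, and $n=a+2b$.

Suppose the tube has $\sigma$ sites and $R$ rectangles. A tour $C,A,T,B$ that uses tight routes has length
\[
\tau=|BC|+|CA|+2W+(\sigma+R-2)+(N-1)W\le3.45\,NW.
\]

An \textit{itinerary} is a closed walk through all sites in which consecutive sites are distinct. Its steps are called \textit{moves}, and its \textit{excess} is its length minus $\tau$. A move is \textit{long} if it joins different regions; every itinerary has at least three long moves. An itinerary is \textit{good} if, up to reversal, it consists of $C$, then $A$, then a walk in the tube, then $B$. In this orientation, it is \textit{regular} at a gadget if it passes through the gadget in one piece along a route, after all its visits to the gadgets on the left and before all its visits to those on the right.

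\begin{lemma}\label{lemma:walk}
Every itinerary has excess $\xi\ge0$, so $\tau$ is the length of an optimal TSP tour. Moreover:
\begin{enumerate}
\item[(a)] If it has $\ell\ge4$ long moves, then $\xi\ge\ell NW/8$.
\item[(b)] If it is good, then it is regular at all but $O(1+\xi)$ gadgets, and only $O(1+\xi)$ of its moves have an end in the exceptional gadgets.
\item[(c)] If it is not good, then $\xi\ge W/2$.
\item[(d)] It has at most $O(W)+\xi$ moves.
\end{enumerate}
\end{lemma}

\begin{proof}
A long move has length at least $(N-1)W$, which gives (a).

For (b), let $p$ and $q$ be the first and last tube sites, and let $X(\cdot)$ denote the first coordinate. Charge each move in the tube $1$ if it stays in a rectangle, and $2$ otherwise. Call a move \textit{loose} if its length exceeds its charge. A loose move has length at least $\sqrt2$ or $\sqrt5$, respectively, so the difference is at least a tenth of its length. Let $\Lambda$ be the total length of the loose moves. Let $\sigma'$ and $R'$ count the repeated entries into sites and into rectangles. The charges sum to $\sigma+R-2+\sigma'+R'$, so
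\[
\xi\ge X(p)+(W-X(q))+\sigma'+R'+\Lambda/10\ge0 .
\]
Discard the gadgets up to the one containing $p$, and those from the one containing $q$ onwards. Also discard each gadget that has a repeated entry, contains an end of a loose move, or lies between the ends of a loose move. This discards $O(1+\xi)$ gadgets, and their sites receive $O(1+\xi)$ visits in total.

No move jumps over a remaining gadget, and moves with an end in it stay in a rectangle or join touching rectangles. So some piece of the walk crosses it from its first joint to its last. These joints are the only ways in, and each of its rectangles and sites is entered once. Hence the itinerary is regular there.

For (c), we may assume by (a) that there are three long moves. Orient the itinerary so that it runs from $C$ through $A\cup T$ to $B$. Since it is not good, some visit to $A$ directly follows a tube site. Delete all such visits; each deletion saves at least $4W-2H$. If $A$ does not directly follow $C$, insert it there at a cost of at most $3W+2H$. The result is good, so $\xi\ge W-4H\ge W/2$.

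For (d), some three or four long moves have total length at least $\tau-O(W)$, and every other move has length at least $1$.
\end{proof}

\subsection{From a robust assignment to a schedule}

The next lemma lets us schedule games against a set of teams and decide later which member plays each game.

\begin{lemma}\label{lemma:detach}
Let $Y_1,\ldots,Y_q$ be disjoint nonempty sets, and let $\lambda_{ij}=\lambda_{ji}\ge0$ be integers. Let $H_t$ be finitely many multigraphs on $\{1,\ldots,q\}$, in each of which vertex $i$ has degree at most $|Y_i|$. Suppose that together they have $\lambda_{ij}|Y_i||Y_j|$ edges $ij$ for $i\neq j$, and $\lambda_{ii}\binom{|Y_i|}{2}$ loops at $i$. Then each edge-end at $i$ can be replaced by an element of $Y_i$ so that every $H_t$ becomes a matching, and any distinct $x\in Y_i$ and $y\in Y_j$ are matched exactly $\lambda_{ij}$ times.
\end{lemma}

\begin{proof}
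Suppose $m=|Y_i|\ge2$. Form a bipartite multigraph that has an edge from $t$ to $j$ for each end at $i$ of an edge $ij$ of $H_t$. The degree of $t$ is at most $m$. The degree of $j$ is $m\lambda_{ij}|Y_j|$ if $j\ne i$, and $m\lambda_{ii}(m-1)$ if $j=i$. Give each edge the weight $1/m$. By the integrality of flows, some set of edges contains exactly a $1/m$ fraction of those at each $j$ and at most one at each $t$, with exactly one if $t$ has degree $m$. Move the corresponding ends to a new vertex, which represents a single element split off from $Y_i$. The hypotheses still hold. Repeat until all sets are singletons.
\end{proof}

\begin{lemma}\label{lemma:ubound}
If $\Psi$ has an $N$-robust assignment, then $\opt\le n\tau+O(nW/N)$.
\end{lemma}

\begin{proof}
Let $z$ be $N$-robust. For $t\in\Z$ put $w(t)=z(t/2)+t\bmod2$, where $t/2$ is computed in $\Z_P$. Then $w(t+P)=1-w(t)$. Replacing $w$ by $1-w$ if necessary, assume $w(-1)=0$. Call $t$ a \textit{phase} if $w(t)=1$. Each residue modulo $P$ contains one phase modulo $2P$. By robustness, for all but a $1/N$ fraction of the phases $t$, every clause has an index $i$ with $w(t+r_i)=1$.

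\medskip\noindent\textit{A stream through the tube.}
Imagine that on each phase $t\in\Z$ two visitors enter the tube, one with $\beta=0$ and one with $\beta=1$. In each gadget they use tight routes with their own $\beta$ and with $c_i=w(t+r_i)$. If this gives $c=0$, they collect every $F_i$ in its last slot and visit the sites of $Z$ by a detour just before the last joint. The detour costs $O(1)$, and the offsets of Lemma~\ref{lemma:offset} remain valid. We let all choices depend only on $\beta$ and on $t$ modulo $2P$.

We claim that each tube site $s$ receives exactly $n_s$ new visitors in any $n_s$ consecutive days. The arrivals have period $2P$, with $2P$ arrivals per period, so this holds if $2P$ divides $n_s$. Every other site is listed in Lemma~\ref{lemma:offset}, and we check that it has one arrival per day. The earlier gadgets delay a visitor by a multiple of $2P$. In cases (a) and (b), the two visitors of a phase arrive $P$ days apart modulo $2P$, as required. At $Q_i$, the visitors with $\beta=1$ cover each residue $u$ with $w(u)=0$ once. Those with $\beta=0$ arrive at the residues
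\[
u=t+r_i+(1+w(t+r_i))P .
\]
These are distinct and satisfy $w(u)=1$. The arrivals at $Q_i'$ are those at $Q_i$ shifted by one. This proves the claim.

Number the visitors of $s$ in order of arrival. On day $u$, let visitor $i$ play the team of $s$ with number $i+u$ modulo $n_s$. By the claim, every visitor plays every tube team once, and every tube team has one visitor on each day.

\medskip\noindent\textit{The outline.}
Give each phase in $[0,Nb)$ to two teams of $A$. For $0\le q<N$, the \textit{group} $A_q$ consists of the $b$ teams with phases in $[qb,(q+1)b)$. The \textit{classes} are the groups and the sets of teams of $B$, $C$ and $T$. Divide the days into five consecutive periods:
\begin{center}
\begin{tabular}{l|ccccc}
period & I & II & III & IV & V\\ \hline
length & $n-2$ & $b$ & $3b+G$ & $(N-3)b$ & $b$\\
class $B$ is at & $B$ & $C$ & $A\cup T$ & $A$ & $B$\\
class $C$ is at & $C$ & $C$ & $A\cup T$ & $A$ & $B$
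\end{tabular}
\end{center}
We first build an outline of the schedule, in which each side of a game is either a named team or an unspecified member of a class. On each day, a class $Y$ is either \textit{named} or \textit{anonymous}. In the first case each member appears once by name, and in the second case $Y$ supplies $|Y|$ unspecified sides.

Let $\Delta_0=[G,3b+G)$, and let $\Delta_q=[qb,(q+3)b+G)$ for $q\ge1$. These windows end before period III. The group $A_q$ is named during $\Delta_q$. The classes $A_0,B,C$ are named during period III, and $T$ is named outside period IV. In all other cases a class is anonymous.

\smallskip\noindent\textit{Step 1: games at $B$ and $C$.}
A team with phase $t$ plays class $B$ on the $b$ days starting at $t+G$, and class $C$ on the next $b$ days. Since $t\le Nb-2$, these games lie in period I, and those at $B$ end before its last $b$ days. Each tube team plays class $C$ on the first $b$ days of period I, and class $B$ on the last $b$ days.

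On each day of period I, the number of visitors at $B$ is even and at most $b$. Pair up the remaining sides of class $B$. Altogether this gives $(b(n-2)-ab)/2=2\binom b2$ games within $B$. Do the same for $C$. In periods II and V, schedule $b$ games between $B$ and $C$ on each day.

\smallskip\noindent\textit{Step 2: games in the tube.}
The teams of $A_1,\ldots,A_{N-1}$ play the games of the stream that belong to their phases. These games lie in $[b,Nb+G)$, and they occupy every tube team throughout $[b+G,Nb)$.

Split $A_0\cup B\cup C$ into batches of $G$ teams. During the first $3b$ days of period III the batches visit the tube in turn, for $G$ days each. Number the tube teams along an optimal tour. On day $u$, member $i$ of the current batch plays the tube team with number $i+u$ modulo $G$.

The tube teams play a double round-robin tournament among themselves on the $G-2$ days of $[(N+1)b,n-2-b)$ and the last $G$ days of period III.

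\smallskip\noindent\textit{Step 3: the other days of named teams.}
Each member of $A_q$ has $b$ open days in $\Delta_q$. On these it plays class $A_{q+4}$, with the index taken modulo $N$. Each member of $A_0$, $B$ or $C$ has $3b$ open days in period III. Each tube team has $3b$ open days outside period IV, none of them in $[2b,Nb)$. Such a team spends $b$ of its $3b$ days against each of three groups:
\begin{gather*}
A_0:\ A_{10},A_{11},A_{12};\qquad B:\ A_{13},A_{14},A_{15};\\
C:\ A_{16},A_{17},A_{18};\qquad T:\ A_{20},A_{21},A_{22}.
\end{gather*}
Whenever a group serves as an opponent here, it is anonymous and serves only one class on that day. So at most $b$ of its sides are used. Call two groups \textit{linked} if one serves the other. Each group is linked to at most five others.

The games with a named side provide the same number of meetings, at most two, for all pairs of teams from two given classes $Y,Y'$. Let $\lambda(Y,Y')$ be two minus this number. We must therefore reach a total of $\lambda(Y,Y')|Y||Y'|$ games with two unspecified sides between distinct classes $Y,Y'$, and $\lambda(Y,Y)\binom{|Y|}2$ within $Y$. Step 1 has met these targets within and between $B$ and $C$. For groups, $\lambda=1$ if they are linked and $\lambda=2$ otherwise.

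\smallskip\noindent\textit{Step 4: the other games outside period IV.}
There are $D\le(N+8)b$ such days. On one of them, let $s_q\le b$ be the number of unused sides of $A_q$, and let $S=\sum_qs_q$. All other sides are already paired, so $S$ is even. At most $11$ groups have $s_q<b$, so $S\ge(N-11)b\ge D/1.1$.

For $q\neq r$, schedule $\lfloor\theta s_qs_r/S\rfloor$ games between $A_q$ and $A_r$, where $\theta=0.9$ if the groups are linked and $\theta=1$ otherwise. This leaves between $0$ and $1.5b^2/S+N$ sides of each group. Pair these within the group until at most one is left, and pair the leftovers arbitrarily.

Since $ND\le b^2/100$, no target is exceeded. Over all $D$ days, two groups play at most $1.1\theta b^2+D\le\lambda b^2$ games. Within a group there are at most $(1.65b^2+ND)/2\le2\binom b2$ games.

\smallskip\noindent\textit{Step 5: period IV.}
The missing games form a multigraph on the classes. Each team needs $2n-2$ games and all other days are full, so a class $Y$ has degree $|Y|(N-3)b$. Since $|Y|$ is even, we can split $Y$ into $|Y|/2$ vertices of degree $2(N-3)b$. Proposition~\ref{prop:pet} now distributes the missing games over the days of period IV, with $|Y|$ sides of $Y$ on each day.

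\medskip\noindent\textit{The schedule and its cost.}
Apply Lemma~\ref{lemma:detach} to the classes together with a singleton copy of each team, which represents its named sides. Then identify each copy with its team. No class is both named and anonymous on one day. So every team plays once per day, and any two teams meet twice.

Hold the games of Steps 1 and 2 at the places stated there, and those of Steps 3--5 at $A$. Every pair then meets once at each of its home cities.

A team of $A_1,\ldots,A_{N-1}$ travels exactly $\tau$, unless its phase requires detours. The teams with detours and the teams of $A_0\cup B\cup C$ number $O(n/N)$, and each travels at most $\tau+O(W)$. Apart from $O(G)$ days, the location of a tube team is constant on each of $O(1)$ intervals of days. So the tube teams travel $O(G^2NW)=O(nW/N)$ in total.
\end{proof}

\subsection{From a schedule to an assignment}

We first study one gadget, with traffic in both directions. A \textit{flow} consists of functions $f_\rho,g_\rho:\Z\to\{0,1\}$, one pair for each route $\rho$, such that
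\begin{equation}\label{eq:cap}
\sum_\rho f_\rho(t-o_\rho(s))\le1
\end{equation}
for every $t$ and every marked site $s$ with label $1$. In our application, $f_\rho(t)$ counts visitors that start $\rho$ on day $t$, and $g_\rho(t)$ counts visitors that finish the reverse of $\rho$ on day $t-1$. Put $f=\sum_\rho f_\rho$ and $g=\sum_\rho g_\rho$.

Call $t$ \textit{clean} if $f(t)$ is even and every site $s$ of the gadget satisfies
\begin{equation}\label{eq:bal}
\begin{split}
&\sum_\rho\bigl(f_\rho(t-o_\rho(s))-g_\rho(t+o_\rho(s))\bigr)\\
&\qquad=\sum_\rho\bigl(f_\rho(t-o_\rho(s)-n_s)-g_\rho(t+o_\rho(s)+n_s)\bigr).
\end{split}
\end{equation}
This says that the numbers of these visitors arriving at $s$ and leaving $s$ on day $t$ are equal. Let $D_L$ be the set of integer combinations of $1,P,d_1,\ldots,d_k$ with coefficients of absolute value at most $L$.

\begin{lemma}\label{lemma:local}
There is an absolute constant $L\ge2$ with the following property. If $f(t)>0$ and all elements of $t+D_L$ are clean, then the clause of the gadget is satisfied by the assignment that sets $z(d)=1$ exactly when $f(t+2d)>0$.
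\end{lemma}

\begin{proof}
We use compactness to reduce to a flow that is clean everywhere. Suppose there is a counterexample for every $L$. Infinitely many of them have the same vector $(e_1,\ldots,e_k)$. In these, all site sizes and offsets are given by the same integer linear forms in $1,P,d_1,\ldots,d_k$, and Lemma~\ref{lemma:offset} holds for the forms themselves.

Let $\Gamma$ be the free abelian group on these $k+2$ symbols. Pull each flow back to $\Gamma$ by the map that sends a form to $t$ plus its value. A subsequence converges pointwise. The limit is a flow on $\Gamma$ in which every element is clean and $f(0)>0$. It suffices to show that this flow satisfies the conclusion at $t=0$.

We use the following observation. If $\varphi,\psi$ are bounded and
\begin{equation}\label{eq:three}
\varphi(t)-\psi(t)=\varphi(t-d)-\psi(t+d)=\varphi(t-2d)-\psi(t+2d)
\end{equation}
for all $t$, then $\varphi$ has period $2d$. Indeed, both $\varphi(t-d)-\varphi(t-2d)$ and $\varphi(t+d)-\varphi(t)$ equal $\psi(t+d)-\psi(t+2d)$. So $\varphi(t)-\varphi(t-2d)$ has period $d$, and it vanishes because $\varphi$ is bounded.

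Sum \eqref{eq:bal} over the sites of each of the two joints $J$. The sums telescope and give \eqref{eq:three} for $f$, $g$ and $d=M/2$. So $f$ has period $M$.

Fix a Banach limit, and let $\bar f_\rho(t)$ be its value on the sequence $(f_\rho(t+jM))_{j\ge0}$. Define $\bar g_\rho$ in the same way. These functions are nonnegative, have period $M$, and satisfy \eqref{eq:cap} and \eqref{eq:bal}. Moreover $\sum_\rho\bar f_\rho=f$. For $\beta\in\{0,1\}$, let $\bar f^\beta$ and $\bar g^\beta$ be their sums over the routes with that value of $\beta$. Put
\[
\alpha(t)=\bar f^0(t)+\bar f^1(t-P),\qquad\gamma(t)=\bar g^0(t)+\bar g^1(t+P).
\]
Consider two consecutive joints $[d][d]$, where $d$ is $P$ or some $d_i$. By Lemma~\ref{lemma:offset}(a), equation \eqref{eq:bal} at their marked sites gives \eqref{eq:three} for $\varphi(t)=\alpha(t-\kappa)$ and $\psi(t)=\gamma(t+\kappa)$. Thus $\alpha$ has the periods $2P,2d_1,\ldots,2d_k$.

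Inequality \eqref{eq:cap} at the joint $[1]$ gives $\alpha\le1$. Hence $\bar f^0,\bar f^1\le1$. Their sum $f$ is even, so both are equal to a function $w=f/2$ with values in $\{0,1\}$. Since $w(0)=1$, we have $\alpha(0)=\alpha(P)=1$. By periodicity,
\begin{equation}\label{eq:alt}
w(u)+w(u-P)=1\qquad\text{for all }i\text{ and all }u\in2d_i+\Z P .
\end{equation}

As $\bar f^0(0)=1$, some route $\rho$ with $\beta=0$ has $\bar f_\rho(0)>0$. By Lemma~\ref{lemma:offset}, it has $c_i=1$ for some $i$. Inequality \eqref{eq:cap} at $Q_i$, with $t=r_i+2P$, gives
\[
w(r_i+P)+\bar f_\rho(0)\le1 .
\]
So $w(r_i+P)=0$. Now \eqref{eq:alt} yields $w(2d_i)=1-e_i$, and the literal $(d_i,e_i)$ is true.
\end{proof}

Next we show that teams travel in pairs. A team \textit{moves on day $t$}, where $0\le t\le2n-2$, if its sites on days $t-1$ and $t$ differ.

\begin{lemma}\label{lemma:parity}
In any schedule, let $\mu$ be the total number of long moves made by teams that have at least four long moves. On all but $O(N\mu)$ days, an even number of teams move from $A\cup T$ to $B$.
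\end{lemma}

\begin{proof}
Call a day \textit{tainted} if it equals the day of one of these $\mu$ moves plus a nonnegative integer combination of $a$ and $b$. Since $2n<3a$ and $2n=O(Nb)$, there are $O(N\mu)$ tainted days.

A team with three long moves \textit{departs} from its home region once. It then spends as many days in each other region as that region has teams, and returns. Its three long moves are determined by its day of departure, its home region and its direction. The two later moves come $b$, $2b$, $a$ or $a+b$ days after the departure.

Two such teams $x,y$ that depart on the same day have the same home region. Otherwise, $x$ can visit $y$ only after $y$ has returned and before $x$ has returned. The visit of $y$ to $x$ requires the opposite order.

We claim that on an untainted day $t$, the number of departures with a given home region and direction is even. Use induction on $t$. Any long move on day $t$ that is not a departure belongs to a team that departed on an earlier untainted day. So these moves come in identical pairs. All departures on day $t$ are from one region. Let $Y$ be either of the other two regions. The number of teams in $Y$ is even on every day, so the number of moves into or out of $Y$ on day $t$ is even. Hence an even number of teams depart towards $Y$. This proves the claim.

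It follows that on an untainted day all long moves between two given regions in a given direction come in pairs.
\end{proof}

\begin{lemma}\label{lemma:lbound}
For every $\delta>0$ there is $\varepsilon\in(0,1)$, depending only on $\delta$, with the following property. If $N\ge1/\varepsilon$ and $\opt\le n\tau+\varepsilon nW$, then some assignment falsifies fewer than $\delta K$ clauses of $\Psi$.
\end{lemma}

\begin{proof}
Take an optimal schedule. The excesses of the teams are nonnegative and sum to at most $\varepsilon nW$. Note that $K\ge1/\varepsilon$ and $G^2\le\varepsilon n$. Call a team \textit{ordinary} if it is not a tube team and its itinerary is good. Lemma~\ref{lemma:walk} has three consequences.
\begin{enumerate}
\item[(i)] At most $3\varepsilon n$ teams are not ordinary, and they make $O(\varepsilon nK)$ moves.
\item[(ii)] There are $O(\varepsilon nK)$ pairs consisting of an ordinary team and a gadget at which it is not regular. These pairs account for $O(\varepsilon nK)$ moves with an end in the gadget.
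\item[(iii)] In Lemma~\ref{lemma:parity} we have $\mu\le8\varepsilon n/N$.
\end{enumerate}

An ordinary team spends $G$ consecutive days in the tube. Call it \textit{forward} if it goes from $A$ through the tube to $B$. Reversing the order of the days if necessary, assume that at least half of the ordinary teams are forward. Let $\Phi(t)$ be the number of forward teams whose first day in the tube is $t$. These are exactly the ordinary teams that move from $A\cup T$ to $B$ on day $t+G$. By (i), (iii) and Lemma~\ref{lemma:parity}, $\Phi(t)$ is even for all but $O(\varepsilon n)$ values of $t$.

For gadget $j$, let $f^j_\rho$ and $g^j_\rho$ count the ordinary teams that are regular at $j$, as described after \eqref{eq:cap}. A site with one team has at most one visitor per day, so these functions form a flow. Let $S_j$ be the number of teams in the gadgets to the left of gadget $j$. A forward team that is regular at $j$ enters it exactly $S_j$ days after it enters the tube. Call $(j,t)$ \textit{faulty} if $f^j(t+S_j)\ne\Phi(t)$, or if $t+S_j$ is not clean for gadget $j$.

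We claim that there are $O(\varepsilon nK)$ faulty pairs. The pairs with $f^j(t+S_j)\ne\Phi(t)$ are bounded by (ii), and those with odd $\Phi(t)$ were bounded above. It remains to count the failures of \eqref{eq:bal}.

On a day of the schedule, the number of non-tube teams at a tube site $s$ equals the number of tube teams at $s$ minus twice the number of games at $s$ between two tube teams. So \eqref{eq:bal} can fail for $s$ on day $u$ only in the following cases:
\begin{itemize}
\item $u\in\{0,2n-2\}$;
\item two tube teams meet at $s$ on day $u-1$ or day $u$;
\item a team that is not ordinary, or is not regular at this gadget, moves to or from $s$ on day $u$.
\end{itemize}
These cases give $2K$, at most $2G^2$, and $O(\varepsilon nK)$ pairs of a gadget and a day. The claim follows.

For each $t$ with $\Phi(t)>0$, define an assignment $z_t$ by setting $z_t(d)=1$ exactly when $\Phi(t+2d)>0$. Suppose $z_t$ falsifies clause $j$. By Lemma~\ref{lemma:local}, some pair $(j,t')$ with $t'\in t+D_L$ is faulty, where $D_L$ is the set belonging to gadget $j$. Since $|D_L|\le(2L+1)^{k+2}$, the assignments $z_t$ falsify $O(\varepsilon nK)$ clauses in total.

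For small $\varepsilon$, (i) and (ii) give a gadget at which at least $n/4$ forward teams are regular. There are $O(1)$ routes and $f^j_\rho\le1$, so $\Phi(t)>0$ for $\Omega(n)$ values of $t$. Hence some $z_t$ falsifies $O(\varepsilon K)$ clauses. This is less than $\delta K$ if $\varepsilon$ is small enough.
\end{proof}

\section{Inapproximability of Euclidean UTTP}\label{sec:main}

We can now state our main result.

\begin{thm}\label{thm:main}
There is a constant $\varepsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no deterministic polynomial-time or quasi-polynomial-time algorithm approximates UTTP in the Euclidean plane (with repeaters allowed) within a factor $1+\varepsilon_0$. This holds even if the input includes an optimal TSP tour of the home cities.
\end{thm}

It remains to show that cyclic formulas are hard in the sense required by Lemmas~\ref{lemma:ubound} and~\ref{lemma:lbound}.

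\begin{lemma}\label{lemma:code}
Fix $N$, and let $\delta=2^{-k}\delta_0$. From a 3-CNF formula $\phi$ of size $m$ we can compute, in time $2^{m^{o(1)}}$, a cyclic formula $\Psi$ with $P\le2^{m^{o(1)}}$ and $K\ge N$ such that:
\begin{enumerate}
\item[(a)] If $\phi$ is satisfiable, then $\Psi$ has an $N$-robust assignment.
\item[(b)] If every assignment falsifies at least a $\delta_0$ fraction of the clauses of $\phi$, then every assignment falsifies at least $\delta K$ clauses of $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first recall a construction of matching vectors \cite{bbr,grolmusz}. Let $s=\lceil\log_2m\rceil$, and give the variables of $\phi$ distinct $s$-element subsets $U_j$ of $\{1,\ldots,2s\}$. Let $q_2$ and $q_3$ be the least powers of $2$ and $3$ that exceed $\sqrt s$, and let $q=\max(q_2,q_3)$.

For $\pi\in\{2,3\}$, the functions $y\mapsto\binom yi\bmod\pi$ with $i<q_\pi$ have period $q_\pi$ by Lucas's theorem. They are triangular on $0,\ldots,q_\pi-1$, so they span all functions with that period. Hence there are $\gamma_i\in\Z_6$ such that, for both primes $\pi$, the sum $\sum_{i<q}\gamma_i\binom yi$ vanishes modulo $\pi$ exactly when $y\equiv s\pmod{q_\pi}$. For $0\le y\le s$, it vanishes modulo $6$ exactly when $y=s$.

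Index $h$ coordinates by the subsets $I\subseteq\{1,\ldots,2s\}$ with $|I|<q$. Then $h\le(2s+1)^q=m^{o(1)}$. Let $v_j(I)=1$ if $I\subseteq U_j$, and $v_j(I)=0$ otherwise. Let $u_j(I)=\gamma_{|I|}v_j(I)$. Taking $y=|U_i\cap U_j|$ above shows that
\begin{equation}\label{eq:mv}
\langle u_i,v_j\rangle\equiv0\pmod 6\quad\Longleftrightarrow\quad i=j .
\end{equation}

Let $p$ be the least power of $3$ with $p\ge5hN$, and let $P=7p^h$. Let $V_j$ be the integer whose $h$ digits in base $p$ form the vector $v_j$. We \textit{decode} any $z:\Z_P\to\{0,1\}$ by making variable $j$ true exactly when
\begin{equation}\label{eq:dec}
\sum_{\lambda=0}^5\ \sum_{l=0}^6z(\lambda V_j+lp^h)\not\equiv0\pmod7 .
\end{equation}
The value of a clause of $\phi$ is then a function of a list of $3\cdot42=k$ values of $z$. For each binary string of length $k$ that makes this function false, put into $\Psi$ the clause that excludes that string. Repeat the resulting list $N$ times.

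Each clause of $\phi$ produces at most $2^kN$ clauses of $\Psi$. If the decoded assignment falsifies it, then $z$ falsifies at least $N$ of them. This proves (b).

For (a), let $(y_j)$ be a satisfying $0/1$ assignment of $\phi$. For $t\in\Z_P$, let $x(t)$ be the vector of digits of $t\bmod p^h$ in base $p$. Define $E(t)\in\{0,\ldots,6\}$ by
\[
E(t)\equiv\sum_iy_i\,3^{\langle u_i,x(t)\rangle}\pmod7 .
\]
This makes sense because $3$ has order $6$ modulo $7$. Set $z(t)=1$ exactly when $(t\bmod7)<E(t)$. Then $\sum_{l=0}^6z(t+lp^h)=E(t)$.

For all but a fraction $5h/p\le1/N$ of the values $t$, every digit of $x(t)$ is less than $p-5$. For such $t$ and $0\le\lambda\le5$ we have $x(t+\lambda V_j)=x(t)+\lambda v_j$. By \eqref{eq:mv},
\[
\sum_{\lambda=0}^5E(t+\lambda V_j)\equiv\sum_iy_i\,3^{\langle u_i,x(t)\rangle}\sum_{\lambda=0}^53^{\lambda\langle u_i,v_j\rangle}\equiv6y_j\,3^{\langle u_j,x(t)\rangle}\pmod7 .
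\]
So $d\mapsto z(t+d)$ decodes to $(y_j)$. Its complement does too, because complementing the $42$ terms of \eqref{eq:dec} negates their sum modulo $7$. Both assignments therefore satisfy $\Psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\delta$ from Lemma~\ref{lemma:code}, and then $\varepsilon$ from Lemma~\ref{lemma:lbound}. Neither depends on $N$. Fix a constant $N\ge\max(N_0,1/\varepsilon)$ so large that the error term in Lemma~\ref{lemma:ubound} is at most $\varepsilon nW/2$.

Given a formula $\phi$ of size $m$ as in Proposition~\ref{prop:pcp}, compute $\Psi$ and the instance of Section~\ref{construction}. Since $G=O(KP)$ and $n=O(N^4G^2)$, this takes time $2^{m^{o(1)}}$. By Lemma~\ref{lemma:walk}, using one fixed tight route in every gadget gives an optimal TSP tour, which we attach to the input. Lemmas~\ref{lemma:ubound}, \ref{lemma:lbound} and~\ref{lemma:code} show the following.
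\begin{enumerate}
\item If $\phi$ is satisfiable, then $\opt\le n\tau+\varepsilon nW/2$.
\item If every assignment falsifies at least a $\delta_0$ fraction of the clauses of $\phi$, then $\opt>n\tau+\varepsilon nW$.
\end{enumerate}
Since $\tau\le4NW$, the ratio of these thresholds is at least $1+\varepsilon/(10N)$. Put $\varepsilon_0=\varepsilon/(20N)$. The cost of a $(1+\varepsilon_0)$-approximate schedule, evaluated to a fixed relative precision, distinguishes the two cases. A quasi-polynomial function of $2^{m^{o(1)}}$ is again $2^{m^{o(1)}}$. By Proposition~\ref{prop:pcp}, such an approximation algorithm would therefore put every language in NP into SUBEXP. \qed

\medskip
The inapproximability does not depend on shared cities or on irrational distances. Multiply all coordinates by $n^4$, move the $i$-th team $i$ units to the right, and, if an integral distance matrix is required, round all distances up. Apart from the scaling, this changes the cost of any schedule by $O(n^3)$, which is negligible compared with the gap.

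\begin{thebibliography}{99}

\bibitem{arora} S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998) 753--782.

\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501--555.

\bibitem{as} S. Arora, S. Safra, Probabilistic checking of proofs: a new characterization of NP, J. ACM 45 (1998) 70--122.

\bibitem{baranyai} Z. Baranyai, On the factorization of the complete uniform hypergraph, in: Infinite and Finite Sets, North-Holland, 1975, pp. 91--108.

\bibitem{bbr} D. A. M. Barrington, R. Beigel, S. Rudich, Representing Boolean functions as polynomials modulo composite numbers, Comput. Complexity 4 (1994) 367--382.

\bibitem{bcc} S. Bendayan, J. Cheriyan, K. K. H. Cheung, Unconstrained traveling tournament problem is APX-complete, Oper. Res. Lett. 51 (2023) 456--460.

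\bibitem{uttpnp} R. Bhattacharyya, Complexity of the unconstrained traveling tournament problem, Oper. Res. Lett. 44 (2016) 649--654.

\bibitem{ttp} K. Easton, G. Nemhauser, M. Trick, The traveling tournament problem: description and benchmarks, in: CP 2001, LNCS 2239, pp. 580--584.

\bibitem{efremenko} K. Efremenko, 3-query locally decodable codes of subexponential length, SIAM J. Comput. 41 (2012) 1694--1703.

\bibitem{grolmusz} V. Grolmusz, Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs, Combinatorica 20 (2000) 71--86.

\bibitem{hilton} A. J. W. Hilton, Hamiltonian decompositions of complete graphs, J. Combin. Theory Ser. B 36 (1984) 125--134.

\bibitem{uttp275} S. Imahori, T. Matsui, R. Miyashiro, A 2.75-approximation algorithm for the unconstrained traveling tournament problem, Ann. Oper. Res. 218 (2014) 237--247.

\bibitem{ips} A. Itai, C. H. Papadimitriou, J. L. Szwarcfiter, Hamilton paths in grid graphs, SIAM J. Comput. 11 (1982) 676--686.

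\bibitem{mitchell} J. S. B. Mitchell, Guillotine subdivisions approximate polygonal subdivisions: a simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems, SIAM J. Comput. 28 (1999) 1298--1309.

\bibitem{pap} C. H. Papadimitriou, The Euclidean travelling salesman problem is NP-complete, Theoret. Comput. Sci. 4 (1977) 237--244.

\bibitem{petersen} J. Petersen, Die Theorie der regul\"aren graphs, Acta Math. 15 (1891) 193--220.

\bibitem{survey} D. Van Bulck, F. Yang, D. Goossens, M. Trick, The traveling tournament problem: an overview, arXiv:2609.03612 (2026).

\bibitem{yekhanin} S. Yekhanin, Towards 3-query locally decodable codes of subexponential length, J. ACM 55 (2008), Article 1.

\bibitem{zx} J. Zhao, M. Xiao, The APX-hardness of the traveling tournament problem, arXiv:2308.14124.

\end{thebibliography}

\end{document}
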